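# Inner Approximations of Burer's Reformulation: A Factorization-Free Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Burer's key assumption, a feasible mixed binary quadratic program has an exact completely positive reformulation. Yıldırım showed that, when the completely positive cone is replaced by a subcone, feasibility and the optimal value can be determined by testing the generators of the subcone one at a time. He also bounded the resulting error when the original optimal value is finite. We give a short, self-contained proof of these results under the same assumptions. The main step applies the key assumption to the columns of the generators. It needs no completely positive factorization, no chain of faces, and no appeal to Burer's theorem. The proof therefore also covers doubly nonnegative generators, and Burer's equality of optimal values follows as a corollary.

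**Key words:** Completely positive cone, doubly nonnegative cone, mixed binary quadratic programs, inner approximations.

**AMS Subject Classifications:** 90C20, 90C25, 90C26.

## 1 Introduction

The completely positive cone and the doubly nonnegative cone are

$$\mathcal{CP}^n:=\operatorname{cone}\{uu^T:u\in\mathbb R^n_+\}\quad\subseteq\quad\mathcal{DN}^n:=\{M\in\mathcal S^n:M\succeq0,\ M\ge0\}.$$

Burer [3] rewrote mixed binary quadratic programs as linear problems over the first cone. His *key assumption* is that the linear constraints alone keep the binary variables in $[0,1]$. Restricting the matrix variable to a subcone gives an inner approximation, whose value bounds the true optimum from above.

Yıldırım [8] proved three results about such approximations for feasible programs that satisfy the key assumption. First, the approximation is feasible exactly when some generator of the subcone has a feasible multiple. Second, a feasible approximation has value $-\infty$ if some generator is an improving recession direction; otherwise its value is the infimum over the feasible multiples of generators. Third, if the true optimum is finite, the error is bounded in terms of how densely these multiples fill the feasible region. We regard these statements, [8, Propositions 3.1–3.3], as the main theorem of that paper.

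The proof in [8] splits each generator into nonnegative rank one terms. It classifies those terms by quoting Burer's main lemma, and then reassembles them into convex combinations and recession directions. The value formula is obtained by contradiction from a minimizing sequence. The error bound uses Burer's equivalence and the Frank–Wolfe theorem.

The shortest alternative that we know comes from Kim, Kojima, and Toh [5]. Building on the hierarchy of copositivity conditions in [1], they show that the homogenized constraints define a face of the completely positive cone [5, Sections 2.2 and 6.1]. This route passes through a nested chain of faces, each exposed in its predecessor. To deduce the first two results of [8], one then translates their constraints into Burer's, commutes the convex hull with intersection by a face [5, Lemma 3.4], and applies their convexification theorem [5, Theorem 3.2].

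Both routes work with the rank one matrices that generate the completely positive cone. We work only with the given generators. If a generator occurs in a feasible matrix, then its columns are nonnegative solutions of the homogenized linear equations, so the key assumption applies to them directly. This gives the decomposition result in one short argument (Proposition 2.1), and each of the three results follows in a few lines. Factorization, reassembly, the chain of faces, and attainment of the optimum all drop out. So does complete positivity: doubly nonnegative generators suffice.

The ingredients have precedents, and we claim none of them separately. Treating the linear constraints first and the binary constraints second, each by a vanishing sum of nonnegative terms, goes back to [3] and also underlies [1, 5]. The kernel form of the linear constraints is known from [2, 4]; see [2, 6] for related aggregations of constraints. Viewing the columns of a lifted matrix as points of a homogenized polyhedron is the idea of Lovász and Schrijver [7], and the resulting inequality $X_{jj}\le x_j$ is standard. Columns of doubly nonnegative matrices are used in [9, Section 5] to produce recession directions. Our contribution is to apply the column argument to each summand of a feasible matrix and to derive the theorem of [8] from it directly.

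Section 1.1 fixes notation. Section 2 recalls the reformulation and proves the decomposition result. Section 3 proves the main theorem. Section 4 treats rank one generators and recovers Burer's equality of values, and Section 5 closes the paper.

### 1.1 Notation

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, with trace inner product $\langle\cdot,\cdot\rangle$ and Frobenius norm $\|\cdot\|_F$. The relation $M\succeq0$ means positive semidefinite, and $M\ge0$ means entrywise nonnegative. Indices in $\mathbb R^{n+1}$ and $\mathcal S^{n+1}$ run from $0$ to $n$. The unit vectors are $e_j$, the all-ones vector is $e$, and $[u;v]$ denotes vertical concatenation. Subscripts $1{:}n$ delete the index $0$. The set $\operatorname{cone}(\mathcal G)$ consists of the finite nonnegative combinations of elements of $\mathcal G$, and $\operatorname{cl}$ denotes closure. We put $\inf\emptyset=+\infty$.

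## 2 Burer's Reformulation and a Decomposition Result

Let $Q\in\mathcal S^n$, $c,a_1,\dots,a_m\in\mathbb R^n$, $b\in\mathbb R^m$, and $B\subseteq\{1,\dots,n\}$. Set

$$L:=\{x\in\mathbb R^n_+:a_i^Tx=b_i,\ i=1,\dots,m\},\qquad F:=\{x\in L:x_j\in\{0,1\},\ j\in B\},$$

and consider

$$\text{(BQP)}\qquad \inf\{f(x):x\in F\},\qquad f(x):=x^TQx+2c^Tx.$$

As in [3, 8], we assume throughout that $F\ne\emptyset$ and that the key assumption holds:

$$x\in L\ \Longrightarrow\ x_j\le1,\qquad j\in B.\tag{1}$$

Let $\mathcal K$ be either $\mathcal{CP}^{n+1}$ or $\mathcal{DN}^{n+1}$. The setting of [8] is $\mathcal K=\mathcal{CP}^{n+1}$. With $i$ ranging over $1,\dots,m$ and $j$ over $B$, define

$$\mathcal F:=\left\{\begin{bmatrix}1&x^T\\x&X\end{bmatrix}\in\mathcal K:\ a_i^Tx=b_i,\ \ a_i^TXa_i=b_i^2,\ \ X_{jj}=x_j\right\},$$

$$\mathcal L_\infty:=\left\{\begin{bmatrix}0&0^T\\0&D\end{bmatrix}\in\mathcal K:\ a_i^TDa_i=0,\ \ D_{jj}=0\right\}.$$

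The lifted problem is

$$\nu^*:=\inf\{\langle C,Y\rangle:Y\in\mathcal F\},\qquad C:=\begin{bmatrix}0&c^T\\c&Q\end{bmatrix}.$$

For $\mathcal K=\mathcal{CP}^{n+1}$, this is Burer's reformulation.

The only property of semidefinite matrices that we need beyond the definition is

$$M\succeq0,\quad r^TMr=0\quad\Longrightarrow\quad Mr=0.\tag{2}$$

It holds because such an $r$ minimizes the quadratic form, whose gradient at $r$ is $2Mr$.

Put $r_i:=[-b_i;a_i]$, and define the linear subspace

$$\mathcal V:=\{Y\in\mathcal S^{n+1}:\ Yr_i=0,\ i=1,\dots,m;\quad Y_{jj}=Y_{0j},\ j\in B\}.$$

Then

$$\mathcal F=\{Y\in\mathcal K\cap\mathcal V:Y_{00}=1\},\qquad\mathcal L_\infty=\{Y\in\mathcal K\cap\mathcal V:Y_{00}=0\}.\tag{3}$$

To check this, let $Y=\begin{bmatrix}t&x^T\\x&X\end{bmatrix}\succeq0$. If $a_i^Tx=tb_i$ and $a_i^TXa_i=tb_i^2$, then $r_i^TYr_i=tb_i^2-2tb_i^2+tb_i^2=0$, so $Yr_i=0$. Conversely, $Yr_i=0$ says that $a_i^Tx=tb_i$ and $Xa_i=b_ix$, whence $a_i^TXa_i=tb_i^2$. Now take $t=1$ and $t=0$, noting that $t=0$ forces $x=0$ by (2) with $r=e_0$.

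The following decomposition result is the core of the proof.

**Proposition 2.1** *Let $Y\in\mathcal F$, and suppose that $Y=M^1+\dots+M^\kappa$ with each $M^k\in\mathcal{DN}^{n+1}$. Then each $M^k$ lies in $\mathcal V$.*

**Proof.** For each $i$, the nonnegative numbers $r_i^TM^kr_i$ sum to $r_i^TYr_i=0$. By (2), $M^kr_i=0$ for all $i$ and $k$.

Fix $j\in B$ and $k$. For $s\ge0$, the vector $u:=Ye_0+sM^ke_j$ is nonnegative, is orthogonal to every $r_i$, and has $u_0\ge1$. Thus $u_{1:n}/u_0\in L$, and (1) gives $u_j\le u_0$, that is,

$$Y_{j0}+sM^k_{jj}\le1+sM^k_{0j}.$$

Since $s$ can be arbitrarily large, $M^k_{jj}\le M^k_{0j}$. The two sides sum over $k$ to $Y_{jj}$ and $Y_{0j}$, which are equal. Hence $M^k_{jj}=M^k_{0j}$ for every $k$. □

The proof uses semidefiniteness, nonnegativity, and the key assumption. None of the three can simply be omitted.

**Example 2.1** *In each case below, $Y\in\mathcal F$ but neither summand lies in $\mathcal V$.*

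*(a) Without semidefiniteness: take $n=1$, the equation $x_1=1$, $B=\emptyset$, and $Y=I+(ee^T-I)$.*

*(b) Without nonnegativity: take $n=2$, the equation $x_1+x_2=1$, $B=\{1\}$, and $Y=uu^T+vv^T$ with $u=[1;\tfrac12;\tfrac12]$ and $v=[0;\tfrac12;-\tfrac12]$.*

*(c) Without (1): take $n=1$, no equations, $B=\{1\}$, and $Y=uu^T+vv^T$ with $u=[1;\tfrac12]$ and $v=[0;\tfrac12]$.*

## 3 General Inner Approximations

Let $\mathcal G\subseteq\mathcal K$ be an arbitrary set of generators. The corresponding inner approximation has value

$$\nu(\mathcal G):=\inf\{\langle C,Y\rangle:Y\in\mathcal F\cap\operatorname{cone}(\mathcal G)\}.$$

Two kinds of generators matter:

$$\mathcal G_{++}:=\{M\in\mathcal G:M_{00}>0,\ M/M_{00}\in\mathcal F\},\qquad\mathcal G_\infty:=\mathcal G\cap\mathcal L_\infty.$$

By (3), these are precisely the elements of $\mathcal G\cap\mathcal V$ with $M_{00}>0$ and with $M_{00}=0$, respectively.

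The cones in [8] have the form $\operatorname{cone}(\operatorname{cl}(\mathcal M))$ with $\mathcal M\subseteq\mathcal{CP}^{n+1}$. Choosing $\mathcal K=\mathcal{CP}^{n+1}$ and $\mathcal G=\operatorname{cl}(\mathcal M)$ turns the next three propositions into the identically numbered ones of [8]. We start with feasibility.

**Proposition 3.1** *Assume (1), and let $\mathcal G\subseteq\mathcal K$.*

*(i) The set $\mathcal F\cap\operatorname{cone}(\mathcal G)$ is nonempty if and only if $\mathcal G_{++}\ne\emptyset$.*

*(ii) Let $Y=\sum_{k=1}^\kappa\lambda_kM^k\in\mathcal F$, where $\lambda_k>0$ and $M^k\in\mathcal G$. Then $M^k\in\mathcal G_{++}$ whenever $M^k_{00}>0$, and $M^k\in\mathcal G_\infty$ whenever $M^k_{00}=0$. The first case occurs for at least one $k$.*

**Proof.** Proposition 2.1 gives $\lambda_kM^k\in\mathcal V$, so $M^k\in\mathcal G\cap\mathcal V$. Together with $\sum_k\lambda_kM^k_{00}=1$, this proves (ii), and hence the forward implication in (i). Conversely, if $M\in\mathcal G_{++}$, then $M/M_{00}\in\mathcal F\cap\operatorname{cone}(\mathcal G)$. □

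We turn to the optimal value. Note that $\langle C,M\rangle=\langle Q,M_{1:n,1:n}\rangle+2c^TM_{1:n,0}$, and that the last term vanishes for $M\in\mathcal G_\infty$.

**Proposition 3.2** *Assume (1), and let $\mathcal G\subseteq\mathcal K$.*

*(i) If $\mathcal G_{++}=\emptyset$, then $\nu(\mathcal G)=+\infty$.*

*(ii) If $\mathcal G_{++}\neq\emptyset$ and $\langle C,N\rangle<0$ for some $N\in\mathcal G_\infty$, then $\nu(\mathcal G)=-\infty$.*

*(iii) If $\mathcal G_{++}\neq\emptyset$ and $\langle C,N\rangle\ge0$ for all $N\in\mathcal G_\infty$, then*

$$\nu(\mathcal G)=\eta:=\inf_{M\in\mathcal G_{++}}\frac{\langle C,M\rangle}{M_{00}}.$$

**Proof.** Part (i) follows from Proposition 3.1(i).

For (ii), take $M\in\mathcal G_{++}$. By (3), $M/M_{00}+sN\in\mathcal F\cap\operatorname{cone}(\mathcal G)$ for all $s\ge0$. Its objective value tends to $-\infty$ as $s\to\infty$.

For (iii), we have $\nu(\mathcal G)\le\eta$ because each $M/M_{00}$ with $M\in\mathcal G_{++}$ is feasible. We may therefore assume that $\eta$ is finite. The homogeneous linear inequality $\langle C,M\rangle\ge\eta M_{00}$ then holds on $\mathcal G_{++}\cup\mathcal G_\infty$. By Proposition 3.1(ii), every feasible $Y$ is a nonnegative combination of these matrices. Thus $\langle C,Y\rangle\ge\eta Y_{00}=\eta$. □

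### 3.1 Error Bound

The error bound needs only the Cauchy–Schwarz inequality.

**Proposition 3.3** *Let $\mathcal G\subseteq\mathcal K$, and suppose that $\nu^*$ is finite. Then*

$$\nu(\mathcal G)-\nu^*\le\left(\|Q\|_F^2+2\|c\|_2^2\right)^{1/2}\delta,\qquad\delta:=\sup_{Y\in\mathcal F}\ \inf_{M\in\mathcal G_{++}}\left\|Y-\frac{M}{M_{00}}\right\|_F,$$

*where the bound is read as $+\infty$ if $\delta=+\infty$.*

**Proof.** We may assume that $\delta$ is finite, so that $\mathcal G_{++}\ne\emptyset$. For $Y\in\mathcal F$ and $M\in\mathcal G_{++}$,

$$\nu(\mathcal G)\le\langle C,M/M_{00}\rangle\le\langle C,Y\rangle+\|C\|_F\,\|Y-M/M_{00}\|_F.$$

Taking the infimum over $M$ gives $\nu(\mathcal G)\le\langle C,Y\rangle+\|C\|_F\,\delta$. Now take the infimum over $Y$ and use $\|C\|_F^2=\|Q\|_F^2+2\|c\|_2^2$. □

This completes the proof of the main theorem of [8].

## 4 Inner Approximations with Rank One Generators

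In this section, $\mathcal K=\mathcal{CP}^{n+1}$. Let $\Delta_{n+1}:=\{p\in\mathbb R^{n+1}_+:e^Tp=1\}$ and $L_\infty:=\{d\in\mathbb R^n_+:a_i^Td=0,\ i=1,\dots,m\}$. For $S\subseteq\Delta_{n+1}$, put

$$\mathcal G_S:=\operatorname{cl}\{pp^T:p\in S\}=\{pp^T:p\in\operatorname{cl}(S)\}.$$

The equality holds because $p\mapsto pp^T$ is continuous and $\operatorname{cl}(S)$ is compact. The points and directions sampled by $S$ are

$$F_S:=F\cap\{p_{1:n}/p_0:p\in\operatorname{cl}(S),\ p_0>0\},\qquad D_S:=\{d\in L_\infty:[0;d]\in\operatorname{cl}(S)\}.$$

Part (i) below is [8, Corollary 4.1]. Part (ii) is Burer's equality of optimal values [3], which we have not used so far.

**Corollary 4.1** *Assume (1) and $F\neq\emptyset$, and let $S\subseteq\Delta_{n+1}$.*

*(i) If $F_S\ne\emptyset$ and $d^TQd<0$ for some $d\in D_S$, then $\nu(\mathcal G_S)=-\infty$. Otherwise, $\nu(\mathcal G_S)=\inf_{x\in F_S}f(x)$.*

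*(ii) We have $\nu^*=\inf_{x\in F}f(x)$.*

**Proof.** For $p\in\Delta_{n+1}$, the condition $pp^T\in\mathcal V$ says that $r_i^Tp=0$ for all $i$ and $p_j^2=p_0p_j$ for all $j\in B$.

If $p_0>0$, this means that $x:=p_{1:n}/p_0\in F$, and we have $\langle C,pp^T\rangle/p_0^2=f(x)$. If $p=[0;d]$, it means that $d\in L_\infty$ and $d_j=0$ for $j\in B$, and we have $\langle C,pp^T\rangle=d^TQd$. The equations $d_j=0$ hold for every $d\in L_\infty$, by (1) applied to $\bar x+sd$ with $\bar x\in F$ and $s\to\infty$. Proposition 3.2 now gives (i).

For (ii), take $S=\Delta_{n+1}$, so that $\operatorname{cone}(\mathcal G_S)=\mathcal{CP}^{n+1}$ and $F_S=F$. By (i), it remains to consider the case in which $d^TQd<0$ for some $d\in D_S$. Then $\bar x+sd\in F$ for all $s\ge0$, and $f(\bar x+sd)\to-\infty$. Both values are therefore $-\infty$. □

## 5 Concluding Remarks

Under the key assumption, the feasibility test and the value formula of [8] rest on one fact: every doubly nonnegative summand of a feasible matrix satisfies the homogenized constraints. This fact can be read from the columns of the summand, without decomposing it further.

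Complete positivity is needed only in Corollary 4.1(ii), where the rank one matrices must generate the whole cone. Propositions 3.1–3.3 hold equally for subcones of $\mathcal{DN}^{n+1}$. In that setting, $\nu^*$ is the value of the doubly nonnegative relaxation, and $\nu(\mathcal G)$ need not be an upper bound for (BQP).
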